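# A Dimension-Free and Stable Krasnosel'skii Theorem in Banach Spaces of Nontrivial Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a subset of the unit ball of a Banach space $X$. Suppose that any $k$ points of $A$ can be joined to a common point of $A$ by segments that stay within distance $\delta$ of $A$. If $X$ is a Hilbert space, we show that the Hausdorff distance from $A$ to the class of star-shaped sets is at most $k^{-1/2}+4\delta^{1/3}$. Both exponents are optimal in infinite dimensions. A bound of the form $C(k^{-c}+\delta^c)$ holds for all compact $A$ exactly when $X$ has nontrivial type, and for all closed $A$ exactly when $X$ is reflexive as well.

## 1. Introduction

Much of the stability theory of vector optimization rests on convexity; see Miglierina and Molho [1]. Star-shapedness has been proposed as a substitute by Crespi et al. [2] and by Fang and Huang [3]. Hu [4] studied lower convergence of the minimal sets of star-shaped sets $A_n$ at limits of their centers, and showed that these limits are centers of the lower limit of $A_n$. Such results take the centers as given. They do not say how to recognize star-shapedness from perturbed data, which, like a finite sample, may have no center at all. For convexity this question has a known answer: approximately convex subsets of the unit ball are uniformly close to convex sets exactly in spaces of nontrivial type [5, 6].

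The classical criterion for star-shapedness is Krasnosel'skii's theorem [7]: a compact set in $\mathbb R^d$ is star-shaped if any $d+1$ of its points are visible from a common point. Quantitative variants in fixed dimension appear in [8]. Infinite-dimensional versions, which assume exact visibility of all finite subsets, and their connection with reflexivity were studied in [9, 10]; see also [11] for nested sequences of star-shaped sets. Adiprasito et al. [12] obtained dimension-free forms of the theorems of Carathéodory, Helly, and Tverberg, and Ivanov [13] extended their Helly theorem to uniformly convex spaces. We know of no earlier form of Krasnosel'skii's theorem that uses a number of points independent of the dimension, or that bounds the effect of inexact visibility.

In this paper we prove such a theorem and determine the spaces in which it holds. Let $\sigma_k(A)$ be the least tolerance with which any $k$ points of $A$ are visible from a common point. Let $\sigma(A)$ be the corresponding tolerance for all of $A$; up to a factor 2, it is the distance from $A$ to the star-shaped sets. For subsets of the unit ball we obtain the following.

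1. In a Hilbert space, $\sigma(A)\le k^{-1/2}+4\sigma_k(A)^{1/3}$. This has the optimal order in infinite dimensions. We also find the optimal order in infinite-dimensional $L_s$, $1<s<\infty$ (Theorems 9 and 20).
2. An estimate $\sigma(A)\le C(k^{-c}+\sigma_k(A)^c)$ holds for all relatively weakly compact sets if and only if the space has nontrivial type. Otherwise no bound tending to zero holds, even for compact sets and exact visibility. The estimate extends to all closed sets if and only if the space is also reflexive (Theorem 19).
3. For compact sets in an infinite-dimensional space of nontrivial type, cotype determines the critical exponent of $k$ under exact visibility. Type determines the critical exponent of the tolerance as $k\to\infty$ (Theorem 20).

A Helly argument supplies a candidate center. The difficulty is that the set of points from which a given point is visible is not convex, and the usual nearest-point argument needs uniform smoothness to withstand perturbations. In general spaces we instead move many points through $A$ at once, using common viewpoints. Bourgain's Hausdorff–Young inequality [14] shows that polynomially many moving points suffice.

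## 2. Preliminaries and Notations

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $\mathscr B$. Sets called $A$ are nonempty and bounded. We write $d(x,A)=\inf_{a\in A}\|x-a\|$, $e(B,A)=\sup_{b\in B}d(b,A)$, and $H(A,B)=\max\{e(A,B),e(B,A)\}$. The exponent conjugate to $p$ is $p'$.

**Definition 1.** The kernel of $A$ is $\ker A=\{u\in A:[x,u]\subset A\text{ for all }x\in A\}$. Its elements are the centers of $A$, and $A$ is star-shaped if it has a center.

**Definition 2.** For $S\subset A$ and $\delta\ge0$, the set of $\delta$-viewpoints of $S$ is
$$V_\delta(S)=\{u\in\overline{\operatorname{conv}}\,A:\ e([x,u],A)\le\delta\text{ for all }x\in S\}.$$
This set is closed. Put
$$\sigma(A)=\inf\{\delta:V_\delta(A)\ne\emptyset\},\qquad
\sigma_k(A)=\inf\{\delta:V_\delta(S)\neq\emptyset\text{ whenever }|S|\le k\}.$$

**Proposition 3.** *The functions $\sigma$ and $\sigma_k$ are 2-Lipschitz with respect to $H$; in particular, they do not change when $A$ is replaced by its closure. The Hausdorff distance from $A$ to the class of star-shaped sets lies between $\sigma(A)/2$ and $\sigma(A)$.*

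*Proof.* Let $H(A,A')<\epsilon$. Replace each point of $S\subset A$ by a point of $A'$ within distance $\epsilon$. Replace a $\delta$-viewpoint of the resulting subset of $A'$ by a point $u\in\overline{\operatorname{conv}}\,A$ within distance $\epsilon$. The segments move by at most $\epsilon$, so $u\in V_{\delta+2\epsilon}(S)$. This proves the Lipschitz property, and hence the lower bound. For the upper bound, if $u\in V_\delta(A)$, then $\bigcup_{x\in A}[x,u]$ is star-shaped and within Hausdorff distance $\delta$ of $A$. □

**Definition 4.** For $k\ge1$ and $0\le\delta\le1$, let
$$\omega_X(k,\delta)=\sup\{\sigma(A):A\subset\mathscr B\text{ compact},\ \sigma_k(A)\le\delta\}.$$
This is nonincreasing in $k$. Its limit as $k\to\infty$ is denoted by $\omega_X(\infty,\delta)$.

**Definition 5.** Let $\varepsilon_i$ be independent random signs. The space $X$ has *type* $p\in[1,2]$ with constant $T$ if
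$$\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|\le T\Big(\sum\|x_i\|^p\Big)^{1/p}$$
for all finite families $(x_i)$. It has *cotype* $q\in[2,\infty)$ if the reverse inequality holds with exponent $q$ and some positive constant. Let $p_X$ be the supremum of its types and $q_X$ the infimum of its cotypes. The type is *nontrivial* if $p_X>1$.

We say that $X$ *contains $\ell_p^n$ uniformly* if, for every $n$, there is a linear map $J:\ell_p^n\to X$ with $\frac12\|x\|_p\le\|Jx\|\le\|x\|_p$.

For $1<p\le2$, the space is *$p$-smooth* with constant $L\ge1$ if
$$\|y+z\|^p\le\|y\|^p+p\|y\|^{p-1}f(z)+L\|z\|^p \tag{1}$$
whenever $y,z\in X$, $\|f\|=1$, and $f(y)=\|y\|$. Such spaces are reflexive. Hilbert spaces satisfy (1) with $p=2$ and $L=1$. For $1<s<\infty$, the space $L_s$ is $\min\{s,2\}$-smooth [15].

We use the following known results.

**Lemma 6.** *(i) (Maurey and Pisier [16]) An infinite-dimensional space $X$ contains $\ell_{p_X}^n$ and $\ell_{q_X}^n$ uniformly.*

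*(ii) ([16] and Pisier [17]) If $X$ has nontrivial type, then $q_X<\infty$, and $X^*$ has type $q'$ whenever $X$ has cotype $q$.*

*(iii) (Bourgain [14]) If $X$ has nontrivial type, there are $r\in(1,2]$ and $M$ such that, for every $n$, all distinct characters $\chi_1,\dots,\chi_m$ of $\mathbb Z_2^n$, and all $x_j\in X$,*
$$\mathbb E_g\Big\|\sum_j\chi_j(g)x_j\Big\|\le M\Big(\sum_j\|x_j\|^r\Big)^{1/r}, \tag{2}$$
*where $g$ is uniformly distributed on $\mathbb Z_2^n$.*

If $X$ has type $p>1$ and $\xi_1,\dots,\xi_m$ are independent, finitely valued random vectors in $\mathscr B$, symmetrization gives
$$\mathbb E\Big\|\frac1m\sum_j(\xi_j-\mathbb E\xi_j)\Big\|\le2Tm^{-1/p'}. \tag{3}$$
In a Hilbert space the bound is $m^{-1/2}$. In particular, if $W\subset\mathscr B$, each point of $\operatorname{conv}W$ is within $2Tm^{-1/p'}$ of an average of $m$ points of $W$. This is Maurey's lemma [18].

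## 3. Main Results

We begin with a dimension-free Helly theorem. Its Hilbert space case is due to [12]; see [13] for uniformly convex spaces. We include a proof of the form we need and claim no novelty for it.

**Proposition 7.** *Let $X^*$ have type $q'>1$ with constant $T_*$. Put $\eta_k=2T_*k^{-1/q}$, or $\eta_k=k^{-1/2}$ if $X$ is a Hilbert space. Let $D\subset\mathscr B$ be weakly compact and convex. Let $\mathcal C$ be a family of convex subsets of $D$, any $k$ or fewer of which have a common point. Then some $u\in D$ satisfies $d(u,C)\le\eta_k$ for all $C\in\mathcal C$.*

*Proof.* Each $d(\cdot,C)$ is weakly lower semicontinuous. By weak compactness it suffices to show, for $C_1,\dots,C_n\in\mathcal C$, that
$$\rho:=\inf_{u\in D}\max_i d(u,C_i)\le\eta_k.$$
Assume $\rho>0$. In $X^n$ with the maximum norm, the convex set $\{(u-c_i)_i:u\in D,\ c_i\in C_i\}$ has distance $\rho$ from the origin. Separation gives a probability vector $(\lambda_i)$ and functionals $f_i$ of norm at most 1 such that $\sum_i\lambda_if_i(u-c_i)\ge\rho$ on this set. With $f=\sum_i\lambda_if_i$ and $m_i=\sup_{C_i}f_i$, we get
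$$f(u)\ge\rho+\sum_i\lambda_im_i\qquad(u\in D).$$

Draw $i_1,\dots,i_k$ independently according to $(\lambda_i)$. Evaluation at a common point of $C_{i_1},\dots,C_{i_k}$ gives
$$\Big\|f-\frac1k\sum_jf_{i_j}\Big\|\ge\rho+\sum_i\lambda_im_i-\frac1k\sum_jm_{i_j}.$$
Take expectations and apply (3) in $X^*$. □

The next proposition shows that, in a $p$-smooth space, a point close to all convex hulls of viewpoints is almost a center.

**Proposition 8.** *Let $X$ be $p$-smooth with constant $L$, let $A\subset\mathscr B$, and let $u\in\mathscr B$. Assume that for each $a\in A$ there is a nonempty set $W(a)\subset\mathscr B$ such that*

*(i) $e([a,w],A)\le\delta$ for all $w\in W(a)$;*

*(ii) $d(u,\operatorname{conv}W(a))\le\eta$.*

*Then, for every $x\in A$,*
$$e([x,u],A)\le\eta+C_0\delta^{1/(p'+1)},\qquad C_0=2\big(p(2L)^{p'-1}\big)^{1/(p'+1)}.$$

*Proof.* Fix $\eta_1>\eta$ and $\gamma>C_0\delta^{1/(p'+1)}$, and put $R=\eta_1+\gamma$. It suffices to prove $e([x,u],A)\le R$, and we may assume $\gamma\le2$. The number $h=(2L)^{1-p'}(\gamma/2)^{p'}$ satisfies
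$$0<h<\gamma/2,\qquad L(2h)^p=h\gamma^p/2,\qquad h\gamma>2p\delta.$$

We claim that the map $\Phi(y)=(1-h)y+hu$ preserves $U=\{y:d(y,A)<R\}$. Let $y\in U$. Choose $a\in A$ with $\|a-y\|<R$, and a norm-one functional $f$ with $f(a-y)=\|a-y\|$. By (ii), some $w\in W(a)$ has $f(w-u)<\eta_1$. Put $b=(1-h)a+hw$ and $\alpha=(1-h)\|a-y\|$. Then
$$b-\Phi(y)=(1-h)(a-y)+h(w-u),\qquad \alpha+h\eta_1\le R-h\gamma.$$
By (1) and the convexity of $t\mapsto t^p$,
$$\begin{aligned}\|b-\Phi(y)\|^p&\le\alpha^p+p\alpha^{p-1}h\eta_1+L(2h)^p\\&\le(R-h\gamma)^p+h\gamma^p/2\ \le\ R^p-R^{p-1}h\gamma/2.\end{aligned}$$
Hence $\|b-\Phi(y)\|\le R-h\gamma/(2p)<R-\delta$. Since $d(b,A)\le\delta$ by (i), the claim follows.

The segment $[x,\Phi(x)]$ has length at most $2h<R$, so it lies in $U$. Together with its images under the iterates of $\Phi$, it covers $[x,u]$ except possibly for $u$. The conclusion follows by continuity. □

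**Theorem 9.** *Let $X$ be $p$-smooth and let $X^*$ have type $q'>1$. For every $A\subset\mathscr B$ and every $k$,*
$$\sigma(A)\le\eta_k+C_0\,\sigma_k(A)^{1/(p'+1)}. \tag{4}$$
*In particular, in a Hilbert space,*
$$\sigma(A)\le k^{-1/2}+4\,\sigma_k(A)^{1/3}. \tag{5}$$
*In Euclidean $\mathbb R^d$ one also has $\sigma(A)\le4\,\sigma_{d+1}(A)^{1/3}$.*

*Proof.* Let $\delta>\sigma_k(A)$. Any $k$ of the sets $\operatorname{conv}V_\delta(\{a\})$, $a\in A$, intersect, and $D=\overline{\operatorname{conv}}\,A$ is weakly compact. Apply Proposition 7, then Proposition 8 with $W(a)=V_\delta(\{a\})$, and let $\delta\downarrow\sigma_k(A)$. This proves (4).

In a Hilbert space, $C_0=2\cdot4^{1/3}<4$. In $\mathbb R^d$ with $k=d+1$, the sets $\operatorname{conv}V_\delta(\{a\})$ are compact, and Helly's theorem allows $\eta=0$. □

**Remark 10.** The last assertion contains Krasnosel'skii's theorem. The choice of $w$ in Proposition 8 is a form of the extremal aiming rule of Krasovskii and Subbotin [19]. Taking $W(a)=V_\delta(A)$ there gives $\operatorname{conv}V_\delta(A)\subset V_{4\delta^{1/3}}(A)$ for $A\subset\mathscr B$ in a Hilbert space. This is a stable form of the convexity of the kernel [4, Proposition 16].

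We now remove the smoothness assumption. A point that moves repeatedly toward randomly chosen viewpoints has dependent increments, because its viewpoints change with its position. Inequality (3) therefore does not apply. We avoid this dependence by moving a whole family of points and using only viewpoints common to all of them.

**Proposition 11.** *Let $X$ have type $p>1$ with constant $T$, and let $r,M$ be as in (2). Let $A\subset\mathscr B$ and $u\in\mathscr B$. Assume that $V_\delta(S)\ne\emptyset$ and*
$$d(u,\operatorname{conv}V_\delta(S))\le\eta\qquad\text{for all }S\subset A\text{ with }|S|\le N.$$
*Then the following hold for every $x\in A$.*

*(i) If $N=m^m$, then $e([x,u],A)\le\eta+m\delta+4Tm^{-1/p'}$.*

*(ii) If $N=2^n\ge2$, then $e([x,u],A)\le\eta+N\delta+(4T+2M)N^{-1/(2r'p')}$.*

*Proof.* We first give a construction common to both cases. Let $G$ and $I$ be sets with $|G|=N$ and $|I|=\nu$, and let $\pi_1,\dots,\pi_m:G\to I$ be maps. Fix $\tau\in(0,1)$ and $\zeta>0$. Put
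$$\mu_j=1-\tau+\frac{j\tau}{m},\qquad h_j=\frac{\tau}{m\mu_j}.$$
For $1\le j\le m$ we have $0<h_j<1$ and $1-h_j=\mu_{j-1}/\mu_j$.

We construct points $a_j(g)\in A$ for all $g\in G$ simultaneously, starting from $a_0(g)=x$. At step $j$, the set $S_j=\{a_{j-1}(g):g\in G\}$ has at most $N$ elements. By the hypothesis and Maurey's lemma, there are points $w_{j,i}\in V_\delta(S_j)$, $i\in I$, whose average $\bar w_j$ satisfies
$$\|\bar w_j-u\|\le\eta+\zeta+2T\nu^{-1/p'}.$$
Each $w_{j,i}$ is a $\delta$-viewpoint of every $a_{j-1}(g)$. We can therefore choose $a_j(g)\in A$ within distance $\delta+\zeta$ of
$$(1-h_j)a_{j-1}(g)+h_jw_{j,\pi_j(g)}.$$
By induction,
$$\Big\|a_j(g)-\frac1{\mu_j}\Big((1-\tau)x+\frac\tau m\sum_{l\le j}w_{l,\pi_l(g)}\Big)\Big\|\le j(\delta+\zeta).$$
Take $j=m$, so that $\mu_j=1$, and average over $g$. This gives
$$d((1-\tau)x+\tau u,A)\le m(\delta+\zeta)+\eta+\zeta+2T\nu^{-1/p'}+\Delta, \tag{6}$$
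where
$$\Delta=\mathbb E_g\Big\|\frac1m\sum_{j=1}^m(w_{j,\pi_j(g)}-\bar w_j)\Big\|.$$
The array $(w_{j,i})$ lies in $\mathscr B$ and does not depend on $g$.

For (i), take $\nu=m$ and $G=I^m$, and let the $\pi_j$ be the coordinate maps. The summands in $\Delta$ are then independent and centered. By (3), $\Delta\le2Tm^{-1/p'}$.

For (ii), let $G$ be the field with $N$ elements. Let $\alpha_1,\dots,\alpha_m$ be its nonzero elements, so that $m=N-1\ge N/2$. Put $I=\mathbb Z_2^b$ with $b=\lfloor n/(2r')\rfloor$. Then
$$\tfrac12N^{1/(2r')}<\nu\le N^{1/(2r')}.$$
Choose an additive surjection $\pi:G\to I$ and set $\pi_j(g)=\pi(\alpha_jg)$. Expand in the characters of $I$:
$$w_{j,i}-\bar w_j=\sum_{\chi\ne1}\chi(i)\,c_{j,\chi},\qquad c_{j,\chi}=\frac1\nu\sum_{i\in I}\chi(i)w_{j,i}\in\mathscr B.$$
For fixed $\chi\ne1$, the characters $\chi\circ\pi_j$ of $(G,+)\cong\mathbb Z_2^n$ are distinct. Indeed, $\chi\circ\pi$ is nontrivial, and multiplication by $\alpha_j-\alpha_l$ is a bijection of $G$ for $j\ne l$. Applying (2) separately for each $\chi$, we obtain
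$$\Delta\le\nu Mm^{-1/r'}\le2MN^{-1/(2r')}.$$
Moreover, $2T\nu^{-1/p'}\le4TN^{-1/(2r'p')}$.

In both cases, insert these bounds into (6), let $\zeta\to0$, and take the supremum over $\tau$. □

**Theorem 12.** *If $X$ has nontrivial type, there are $C,c>0$ such that*
$$\sigma(A)\le C\big(k^{-c}+\sigma_k(A)^c\big) \tag{7}$$
*for every $k$ and every relatively weakly compact set $A\subset\mathscr B$.*

*Proof.* Let $X$ have type $p>1$. By Lemma 6(ii), $X^*$ has some type $q'>1$. The set $D=\overline{\operatorname{conv}}\,A$ is weakly compact by Krein's theorem.

Let $\delta>\sigma_k(A)$ and $\lambda=\max\{1/k,\delta\}$. Since $\sigma(A)\le2$, we may assume $\lambda\le1/4$. Choose $N=2^n\ge2$ with $N\le\lambda^{-1/2}<2N$. Then $N^2\le k$ and $\delta\le N^{-2}$.

Any $N$ of the sets $\operatorname{conv}V_\delta(S)$, $|S|\le N$, intersect, because together they involve at most $k$ points of $A$. Proposition 7 gives $u\in D$ within $2T_*N^{-1/q}$ of all these sets. By Proposition 11(ii),
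$$\sigma(A)\le2T_*N^{-1/q}+N^{-1}+(4T+2M)N^{-1/(2r'p')}\le C\lambda^c,$$
where $c=\min\{1/(2q),\,1/(4r'p')\}$. Let $\delta\downarrow\sigma_k(A)$. □

**Remark 13.** Theorem 12 cannot be obtained from Theorem 9 by renorming. For instance, it applies to James's nonreflexive spaces of type 2 [20].

For the converse statements, we turn counterexamples to Helly-type estimates into sets that are far from star-shaped. The two classical theorems were shown to be equivalent by Borwein [21].

**Proposition 14.** *Let $Y\subset X$ be a closed subspace of infinite codimension, and let $\gamma>0$. Let $\{C_i\}$ be a finite or countable family of nonempty convex subsets of $Y\cap\mathscr B$ such that*
$$\sup_{i,j}\|c_i-c_j\|\ge\gamma\qquad\text{for every choice of }c_i\in C_i.$$
*Then there is $A\subset\mathscr B$ with $\sigma(A)\ge\gamma/2400$, such that $\sigma_k(A)=0$ whenever any $k$ or fewer of the $C_i$ intersect. If the family is finite and its members are compact, then $A$ is compact.*

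*Proof.* By Riesz's lemma, choose unit vectors $z_i$ at distance at least $1/2$ from $Y+\operatorname{span}\{z_j:j<i\}$. For $i<j$, the number $\theta=d(\alpha z_i+\beta z_j,Y)$ satisfies $|\beta|\le2\theta$ and $|\alpha|/2\le\theta+|\beta|$. Thus
$$\max\{|\alpha|,|\beta|\}\le6\,d(\alpha z_i+\beta z_j,Y)\qquad(i\ne j). \tag{8}$$
Put $A_i=\operatorname{conv}(C_i\cup\{z_i\})$ and $A=\bigcup_iA_i$. A common point of $C_{i_1},\dots,C_{i_k}$ is a 0-viewpoint of $A_{i_1}\cup\dots\cup A_{i_k}$. This proves the assertion about $\sigma_k$, and the one about compactness is clear.

Suppose $u\in V_\epsilon(A)$ with $0<\epsilon<1/12$. The point $y_i=z_i+(u-z_i)/24$ is within $1/12$ of $z_i$, whereas $d(z_i,A_j)\ge1/6$ for $j\ne i$ by (8). Hence $d(y_i,A_i)\le\epsilon$. Choose $c_i\in C_i$ and $t_i\in[0,1]$ with $\|y_i-z_i-t_i(c_i-z_i)\|\le2\epsilon$. With $\alpha_i=1-24t_i$, this becomes
$$\|u-c_i-\alpha_i(z_i-c_i)\|\le48\epsilon.$$
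Comparing two indices gives $d(\alpha_iz_i-\alpha_jz_j,Y)\le96\epsilon$, so $|\alpha_i|\le576\epsilon$ by (8). Therefore $\|u-c_i\|\le1200\epsilon$ for all $i$, and $\gamma\le2400\epsilon$. Since $\gamma\le2$, we have $\gamma/2400<1/12$, and the lower bound follows. □

The following examples show that the assumptions and exponents above are essential. In Examples 15, 16, and 18, $J$ is an embedding as in Definition 5.

**Example 15.** Let $X$ contain $\ell_q^n$ uniformly, where $q<\infty$. Take $n\ge2^qk$ and
$$C_i=J\{c\in\ell_q^n:\|c\|_q\le1,\ c(i)\ge k^{-1/q}\},\qquad 1\le i\le n.$$
Any $k$ of these sets intersect. Every vector in the unit ball of $\ell_q^n$ has a coordinate of modulus at most $n^{-1/q}\le k^{-1/q}/2$. Proposition 14 therefore applies with $\gamma=k^{-1/q}/4$, and
$$\omega_X(k,0)\ge10^{-4}k^{-1/q}.$$

**Example 16.** Let $X$ contain $\ell_1^n$ uniformly. Take $n=\binom{2k}{k}$ and index the unit vectors of $\ell_1^n$ by the $k$-element subsets $S$ of $\{1,\dots,2k\}$. Put
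$$C_i=J\operatorname{conv}\{e_S:i\in S\},\qquad1\le i\le2k.$$
Any $k$ of these sets intersect. For a probability vector $c$, the average over $i$ of $\sum_{S\ni i}c(S)$ is $1/2$. Hence $d(Jc,C_i)\ge1/4$ for some $i$. Proposition 14 gives $\omega_X(k,0)\ge10^{-4}$ for every $k$.

**Example 17.** Let $X$ be nonreflexive. By James [22], there are $x_n\in\mathscr B$ and functionals $f_m$ of norm at most 1 such that $f_m(x_n)=1/2$ for $m\le n$ and $f_m(x_n)=0$ for $m>n$. The closed span $Y$ of the vectors $x_{2n}$ has infinite codimension, since the linearly independent functionals $f_{2m}-f_{2m-1}$ vanish on it.

The sets $C_i=\operatorname{conv}\{x_{2n}:n\ge i\}$ decrease. If $c_i\in C_i$, then $f_{2i}(c_i-c_1)=1/2$ for large $i$. Propositions 14 and 3 give a closed set $A\subset\mathscr B$ with $\sigma_k(A)=0$ for all $k$ and $\sigma(A)>0$. Compare the qualitative examples in [9].

**Example 18.** Let $X$ contain $\ell_p^n$ uniformly, where $1<p<\infty$. Fix $k$ and $0<\rho\le1$. Take $n$ so large that $\zeta=(k/n)^{1/p}$ satisfies $2\zeta\le\rho^{p'+1}/p$, and let
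$$A=J\{x\in\ell_p^n:\rho\le\|x\|_p\le1\}.$$
Each point of $\overline{\operatorname{conv}}\,A$ is joined to some point of $A$ by a segment containing the origin. Hence $\sigma(A)\ge d(0,A)\ge\rho/2$.

Given $Jx_1,\dots,Jx_k\in A$, choose a coordinate $l$ with $\sum_i|x_i(l)|^p\le k/n$, so that $|x_i(l)|\le\zeta$ for all $i$. For $0\le t\le1$, the triangle inequality and Hölder's inequality give
$$\begin{aligned}\|(1-t)x_i+te_l\|_p&\ge\big((1-t)^p\rho^p+t^p\big)^{1/p}-2\zeta\\&\ge\rho(1+\rho^{p'})^{-1/p'}-2\zeta\ \ge\ \rho-\rho^{p'+1}.\end{aligned}$$
Thus $Je_l$ is a $\rho^{p'+1}$-viewpoint of the given points, and $\sigma_k(A)\le\rho^{p'+1}$. Consequently,
$$\omega_X(k,\delta)\ge\tfrac12\,\delta^{1/(p'+1)}\qquad(k\ge1,\ 0\le\delta\le1).$$

We can now identify the spaces in which Krasnosel'skii's theorem has a dimension-free form.

**Theorem 19.** *For a Banach space $X$, the following are equivalent:*

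*(i) $X$ has nontrivial type;*

*(ii) there are $C,c>0$ such that (7) holds for all $k$ and all relatively weakly compact $A\subset\mathscr B$;*

*(iii) $\omega_X(k,0)\to0$ as $k\to\infty$.*

*Moreover, an estimate of the form (7) holds for all closed $A\subset\mathscr B$ if and only if $X$ is reflexive and has nontrivial type.*

*Proof.* Theorem 12 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. If (i) fails, then $X$ is infinite-dimensional and contains $\ell_1^n$ uniformly by Lemma 6(i). Example 16 then shows that (iii) fails.

In a reflexive space all bounded sets are relatively weakly compact. In a nonreflexive space, the closed set of Example 17 violates (7) for large $k$. This proves the last assertion. □

**Theorem 20.** *Let $X$ be an infinite-dimensional Banach space of type $p>1$ and cotype $q<\infty$. There is a constant $C$ such that, for all $k\ge1$ and $0<\delta\le1$,*
$$10^{-4}k^{-1/q_X}\le\omega_X(k,0)\le Ck^{-1/q}, \tag{9}$$
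$$\tfrac12\,\delta^{1/(p_X'+1)}\le\omega_X(\infty,\delta)\le C\delta^{1/(p'+1)}. \tag{10}$$
*Consequently,*
$$\lim_{k\to\infty}\frac{\log\omega_X(k,0)}{\log(1/k)}=\frac1{q_X},\qquad
\lim_{\delta\to0}\frac{\log\omega_X(\infty,\delta)}{\log\delta}=\frac{p_X-1}{2p_X-1}.$$
*If $X$ is an infinite-dimensional $L_s$-space with $1<s<\infty$, then*
$$\omega_X(k,\delta)\asymp k^{-1/\max\{s,2\}}+\delta^{1/(1+\max\{s',2\})}, \tag{11}$$
*with constants depending only on $s$.*

*Proof.* The lower bounds in (9) and (10) follow from Lemma 6(i) and Examples 15 and 18. By Lemma 6(ii), Proposition 7 is available with exponent $q$.

*Upper bound in (9).* We use a quantitative form of the classical nearest-point argument. Let $A\subset\mathscr B$ be compact with $\sigma_k(A)=0$. Since $D=\overline{\operatorname{conv}}\,A$ is compact, $V_0(S)\ne\emptyset$ whenever $|S|\le k$. Proposition 7 gives $u\in D$ within $\eta_k$ of every set $\operatorname{conv}V_0(\{a\})$.

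The closed span of $A$ is separable. It therefore has a norm $|\cdot|$ that is Gâteaux differentiable away from 0 and satisfies $\|\cdot\|\le|\cdot|\le2\|\cdot\|$. Fix $x\in A$ and put
$$y_t=x+t(u-x),\qquad \varphi(t)=\min_{a\in A}|y_t-a|.$$
Suppose that $t<1$ and $\varphi(t)>2\eta_k$. Let $a$ attain the minimum, and let $f$ be the derivative of $|\cdot|$ at $y_t-a$. For $w\in V_0(\{a\})$ we have $[a,w]\subset A$, so the choice of $a$ gives $f(w-a)\le0$. Hence $f(u-a)\le2\eta_k$, and
$$(1-t)f(u-x)=f(u-y_t)\le2\eta_k-\varphi(t)<0.$$
It follows that $\varphi(t+h)\le|y_{t+h}-a|<\varphi(t)$ for small $h>0$.

Now $\varphi$ is continuous and $\varphi(0)=0$. If $\varphi(t_1)>\theta>2\eta_k$, then the last $t<t_1$ with $\varphi(t)=\theta$ contradicts what we have just shown. Therefore $\varphi\le2\eta_k$, and $\sigma(A)\le2\eta_k$.

*Upper bound in (10).* Put $m=\lceil\delta^{-p'/(p'+1)}\rceil$ and $N=m^m$. Let $k\ge N$, and let $A\subset\mathscr B$ be compact with $\sigma_k(A)\le\delta$. Any $\lfloor k/N\rfloor$ of the sets $\operatorname{conv}V_{2\delta}(S)$, $|S|\le N$, intersect. Propositions 7 and 11(i) give
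$$\omega_X(k,\delta)\le\eta_{\lfloor k/N\rfloor}+2m\delta+4Tm^{-1/p'}.$$
Letting $k\to\infty$ proves (10). The two limits follow because $p$ and $q$ can be taken arbitrarily close to $p_X$ and $q_X$.

*Proof of (11).* For $X=L_s$ we have $p_X=\min\{s,2\}$ and $q_X=\max\{s,2\}$. The space is $p_X$-smooth, and its dual has type $q_X'$. Theorem 9 gives the upper bound, and Examples 15 and 18 give the lower bound. □

**Remark 21.** For $s=2$, formula (11) shows that (5) is optimal up to an absolute constant, simultaneously in both parameters. For a general space of nontrivial type, Theorem 20 determines the two critical exponents separately. We do not claim that the exponent $c$ in (7) is optimal, or that $1/3$ is optimal in a fixed finite dimension.

We return to the setting of [4]. Proposition 8 of that paper produces a center of a limit set from a convergent sequence of centers. For Hausdorff limits, the next result requires no centers of the approximating sets.

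**Corollary 22.** *Let $X$ have nontrivial type, and let $A$ be closed and relatively weakly compact. Assume that*

*(i) $H(A_n,A)\to0$;*

*(ii) $\sigma_k(A_n)\to0$ for each $k$.*

*Then $A$ is star-shaped.*

*Proof.* After scaling, $A\subset\mathscr B$. By Proposition 3, $\sigma_k(A)=0$ for every $k$. The weakly compact sets $\overline{\operatorname{conv}}\,V_\delta(S)$, with $\delta>0$ and $S\subset A$ finite, therefore have a common point $u$. Proposition 11(i) gives
$$e([x,u],A)\le m\delta+4Tm^{-1/p'}$$
for all $x\in A$, $m\ge1$, and $\delta>0$. Let $\delta\to0$ and then $m\to\infty$. Since $A$ is closed, $u\in\ker A$. □

Finally, let $F$ map a convex set $D$ into a vector space ordered by a convex cone $K$ containing 0. For $x\in D$, put
$$A_x=\{y\in D:F(y)\in F(x)-K\}.$$
The map $F$ increases along rays from $u$, as in [2, 3], exactly when $[x,u]\subset A_x$ for all $x\in D$. This property also has a finite and stable test.

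**Corollary 23.** *Let $D\subset\mathscr B$ be a nonempty closed convex subset of a Hilbert space. Assume that for any $x_1,\dots,x_k\in D$ there is $w\in D$ with $e([x_i,w],A_{x_i})\le\delta$ for all $i$. Then there is $u\in D$ such that*
$$e([x,u],A_x)\le k^{-1/2}+4\delta^{1/3}\qquad\text{for all }x\in D.$$

*Proof.* Let $W(a)=\{w\in D:e([a,w],A_a)\le\delta\}$. Proposition 7 gives $u\in D$ within $k^{-1/2}$ of every set $\operatorname{conv}W(a)$. If $a\in A_x$, then $A_a\subset A_x$. Hence Proposition 8 applies to each $A_x$ with this same $u$. □
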